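\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Zm}{\mathbb{Z}_-}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{\textbf{Canonicalization of recurrent networks by residuals}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A filter with semi-infinite inputs has many state-space realizations, and the canonical ones are those with no unreachable or redundant states. A theorem of Grigoryeva and Ortega asserts that every causal, time-invariant, input forgetting filter has exactly one canonical realization up to isomorphism. A short direct proof is given here, in which states are functions on finite words and no quotient is formed. The hypothesis needs a correction: with input forgetting defined by a forward limit, as printed in their paper, the theorem is false, and a binary counterexample is presented. The theorem is proved with Jaeger's original definition of input forgetting, which is the one that the published argument uses. The conclusion and the generality of the input and output spaces are unchanged. The same proof yields canonicalization by reduction and the realization of linear fading memory filters.
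\end{abstract}

\bigskip

\textbf{Key Words:} canonical realization, residual, input forgetting, echo state property, fading memory, reservoir computing.

\section{Introduction}

A recurrent network processes a signal by updating an internal state and reading its output from that state. In reservoir computing, the signal is usually taken to extend into the infinite past, and the network is required to have the {\bfi echo state property}: each input must be compatible with exactly one state trajectory \cite{Jaeger}. The network then determines a filter, and it is natural to ask for the smallest system that determines the same filter.

For systems started at a given initial state, the answer is classical: one discards the states that are never reached and merges those that no experiment can tell apart \cite{Nerode, KFA}. With semi-infinite inputs there is an additional difficulty, because merging states can create new trajectories and so destroy the echo state property. The {\bfi Canonical Realization Theorem} of Grigoryeva and Ortega \cite[Theorem 3.2]{GO} asserts that this does not happen for input forgetting filters. Their proof of existence is a four-part verification on a quotient of the space of inputs. Uniqueness goes through a separate study of morphisms \cite[Proposition 2.4, Lemma 2.5, Corollary 2.7]{GO}, and the verification is repeated on a second quotient to obtain the reduction theorem \cite[Theorem 3.4]{GO}.

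The purpose of this paper is to simplify that proof. {\it The statement cannot be proved exactly as printed, because it is false.} The paper \cite{GO} refers to Jaeger \cite{Jaeger} for input forgetting and uses Jaeger's condition in the proof, but its Definition 3.1 states a different condition, which we call forward forgetting. We therefore present two results:
\begin{itemize}
\item A {\bfi short proof of the Canonical Realization Theorem} with input forgetting in Jaeger's sense (Theorem \ref{main}). As in \cite{GO}, inputs take values in any set and outputs in any metric space. Existence follows from one identity and one limit, and uniqueness from one map, with no auxiliary lemmas. The same map gives the reduction theorem (Corollary \ref{reduction}).
\item A {\bfi counterexample to the printed statement} (Proposition \ref{counter}): a forward forgetting filter with binary inputs and outputs that has no canonical realization.
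\end{itemize}

The ingredients of the proof are known. Taking the residuals of an input/output map as states is a standard device of automata theory \cite{Raney, Brzozowski}; see \cite{BBRS} for a modern account. The limit that rules out a second trajectory is the one taken in \cite{GO}, and it appears for states in \cite{Jaeger} and \cite[Section 2.6]{OR}. Our contribution is the shorter arrangement and the counterexample.

Three later works are close to this one. Ortega and Rossmannek \cite{OR} separate the forward and pullback notions of forgetting and exhibit a state map that forgets forward but lacks the echo state property. Their example defines no state filter and does not address realization. Rojas and Wachel \cite{RW} construct the Nerode realization of any causal, time-invariant system, without requiring trajectories to be unique. Dar\'oczy, Ortega, Petreczky, and Rossmannek \cite{DOPR} realize input forgetting functionals by state-affine systems on function spaces, with stability and span-reachability in place of the echo state property and strong reachability.

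Section \ref{setup} contains the definitions, Section \ref{proof} the proof, and Section \ref{failure} the counterexample. Section \ref{applications} shows that the applications to fading memory filters survive the correction.

\section{Canonical systems and input forgetting}
\label{setup}

Let $\Z$ and $\Y$ be the sets of input and output values and let $\Zm=\{\ldots,-1,0\}$. We write $\Z^*$ for the set of finite words over $\Z$, including the empty word $\varnothing$. Given an input $\bz\in\Z^{\Zm}$ and a word $\ba\in\Z^*$, the input $\bz\ba\in\Z^{\Zm}$ is obtained by appending $\ba$ to $\bz$. For $t\in\Zm$, the truncation $\bz_{\le t}:=(\ldots,z_{t-1},z_t)$ is also regarded as an element of $\Z^{\Zm}$.

A filter $U:\Z^{\Zm}\to\Y^{\Zm}$ is {\bfi causal and time-invariant} exactly when $U(\bz)_t=H(\bz_{\le t})$ for all $\bz$ and $t$, where $H(\bz):=U(\bz)_0$ is its {\bfi functional}. Every map $H:\Z^{\Zm}\to\Y$ is the functional of one such filter.

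\paragraph{Systems and realizations.}
A {\bfi system} $(\X,F,h)$ consists of a set $\X$ and maps $F:\X\times\Z\to\X$ and $h:\X\to\Y$. A {\bfi solution} for the input $\bz$ is a sequence $\bx\in\X^{\Zm}$ such that
\begin{equation}
\label{state}
x_t=F(x_{t-1},z_t)\quad\text{for all } t\in\Zm.
\end{equation}
The system has the {\bfi echo state property} if every input has exactly one solution. Its {\bfi state functional} is then $H^F(\bz):=x_0$, and it is a {\bfi realization} of the filter with functional $H=h\circ H^F$. Appending $F(x_0,b)$ to the solution for $\bz$ gives a solution for $\bz b$, so
\begin{equation}
\label{append}
H^F(\bz b)=F(H^F(\bz),b)\quad\text{for all }\bz\in\Z^{\Zm},\ b\in\Z.
\end{equation}
In particular, the system restricts to its set of {\bfi reachable states} $\X_R:=H^F(\Z^{\Zm})$.

A {\bfi morphism} from $(\X',F',h')$ to $(\X,F,h)$ is a map $f:\X'\to\X$ with $f(F'(x,b))=F(f(x),b)$ and $h(f(x))=h'(x)$ for all $x$ and $b$. An {\bfi isomorphism} is a bijective morphism; its inverse is then a morphism too.

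\begin{definition}[{\cite[Definition 2.3]{GO}}]
Let $(\X,F,h)$ realize a filter with functional $H$. The states $H^F(\bu)$ and $H^F(\bv)$ are {\bf indistinguishable} if $H(\bu\ba)=H(\bv\ba)$ for all $\ba\in\Z^*$. The realization is {\bf observable} if indistinguishable states are equal, {\bf strongly reachable} if $\X_R=\X$, and {\bf canonical} if it is both.
\end{definition}

\paragraph{Two notions of forgetting.}
We write $\bu\equiv_n\bz$ when the inputs $\bu$ and $\bz$ have the same last $n$ entries.

\begin{definition}
Let $(\Y,d)$ be a metric space. A causal and time-invariant filter with functional $H$ is:
\begin{description}
\item[(i)] {\bf Input forgetting} if, for every $\bz\in\Z^{\Zm}$,
\begin{equation}
\label{ifp}
\lim_{n\to\infty}\ \sup_{\bu\equiv_n\bz} d\big(H(\bu),H(\bz)\big)=0.
\end{equation}
\item[(ii)] {\bf Forward forgetting} if, for all $\bu,\bv\in\Z^{\Zm}$ and $a_1,a_2,\ldots\in\Z$,
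\begin{equation}
\label{forward}
\lim_{n\to\infty} d\big(H(\bu a_1\cdots a_n),H(\bv a_1\cdots a_n)\big)=0.
\end{equation}
\end{description}
\end{definition}

Condition \eqref{ifp} is Jaeger's \cite[Definition 3]{Jaeger}, written for outputs instead of states. It corresponds to the state-uniform shifted input forgetting property of \cite[Section 3.1]{OR}. Condition \eqref{forward} is the one printed in \cite[Definition 3.1]{GO}.

\section{The Canonical Realization Theorem}
\label{proof}

We take as the state reached by an input the function that records the output after each finite continuation of that input.

\begin{theorem}[Canonical realization]
\label{main}
Every causal, time-invariant, input forgetting filter $U:\Z^{\Zm}\to\Y^{\Zm}$, with $\Z$ a set and $\Y$ a metric space, has a canonical realization. Any two canonical realizations of $U$ are isomorphic.
\end{theorem}

\noindent\textbf{Proof.\ \ }Let $H$ be the functional of $U$. The {\bfi residual} of an input $\bz$ is the function $R(\bz):\Z^*\to\Y$ given by $R(\bz)(\ba):=H(\bz\ba)$. Define the {\bfi residual system} by
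\[
\X:=\{R(\bz)\mid \bz\in\Z^{\Zm}\},\qquad F(x,b)(\ba):=x(b\ba),\qquad h(x):=x(\varnothing).
\]
Then $h\circ R=H$. Since $\bz(b\ba)=(\bz b)\ba$, we also have
\begin{equation}
\label{key}
F(R(\bz),b)=R(\bz b),
\end{equation}
so $F$ takes values in $\X$.

\begin{description}
\item[(i) Existence.] By \eqref{key}, the sequence $(R(\bz_{\le t}))_{t\in\Zm}$ is a solution for the input $\bz$. Let $\bx$ be any solution for $\bz$, and fix $t\in\Zm$ and $\ba\in\Z^*$. For each $n\ge1$, write $x_{t-n}=R(\bu^n)$ for some input $\bu^n$. Applying \eqref{key} $n$ times and evaluating at $\ba$ gives
\begin{equation}
\label{limit}
x_t(\ba)=H(\bu^n z_{t-n+1}\cdots z_t\,\ba).
\end{equation}
The input on the right has the same last $n$ entries as $\bz_{\le t}\ba$, so by \eqref{ifp} the right-hand side tends to $H(\bz_{\le t}\ba)$. The left-hand side does not depend on $n$. Hence $x_t=R(\bz_{\le t})$, and the system has the echo state property with $H^F=R$.

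It realizes $U$ because $h\circ R=H$. It is strongly reachable by the definition of $\X$, and observable because indistinguishable residuals are the same function.

\item[(ii) Uniqueness.] Let $(\X',F',h')$ be any realization of $U$, with state functional $S$. By \eqref{append}, the value $H(\bz\ba)=h'(S(\bz\ba))$ depends only on $S(\bz)$ and $\ba$. Hence
\[
f(S(\bz)):=R(\bz)
\]
defines a surjection $f:\X'_R\to\X$. It is a morphism, since $h(R(\bz))=H(\bz)=h'(S(\bz))$ and
\[
f\big(F'(S(\bz),b)\big)=f(S(\bz b))=R(\bz b)=F\big(f(S(\bz)),b\big).
\]
By definition, two states have the same image under $f$ exactly when they are indistinguishable. If the realization is canonical, then $\X'_R=\X'$ and $f$ is injective. Every canonical realization is therefore isomorphic to the residual system. \quad$\blacksquare$
\end{description}

\begin{remark}
\normalfont
Part (ii) uses no forgetting hypothesis. Thus, whenever a filter has a canonical realization at all, the residual system is one. Part (i) uses less than \eqref{ifp}: the inputs in \eqref{limit} lie in a single level set of $H$ and converge to $\bz_{\le t}\ba$ in the product of the discrete topologies. The theorem therefore holds with no metric on $\Y$ if the level sets of $H$ are closed in that topology. Finally, as in \cite[Remark 3.3]{GO}, one may replace $\Z^{\Zm}$ throughout by any subset that is stable under truncation and under appending words.
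\end{remark}

The map $f$ also shows how to obtain the canonical realization from any given one. This is \cite[Theorem 3.4]{GO} under the hypothesis \eqref{ifp}.

\begin{corollary}[Reduction]
\label{reduction}
Let $(\X',F',h')$ realize an input forgetting filter $U$, and let $\sim$ denote indistinguishability on $\X'_R$. The formulas $\overline F([x],b):=[F'(x,b)]$ and $\overline h([x]):=h'(x)$ define a canonical realization of $U$ on $\X'_R/\!\sim$.
\end{corollary}

\noindent\textbf{Proof.\ \ }The fibers of the surjection $f$ are the classes of $\sim$, so $[x]\mapsto f(x)$ is a bijection onto $\X$. Since $f$ is a morphism, transporting the residual system through this bijection gives the stated formulas. \quad$\blacksquare$

\section{Forward forgetting filters without canonical realizations}
\label{failure}

We now show that \eqref{forward} cannot replace \eqref{ifp} in either of these results.

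\begin{proposition}
\label{counter}
Let $\Z=\Y=\{0,1\}$ with the usual distance, and let $\bp:=(\ldots,0,0,0,1)$. Set $H(\bp):=1$ and $H(\bz):=0$ for $\bz\ne\bp$. The filter with functional $H$ is forward forgetting and has a realization, but it has no observable realization. Consequently, Theorems 3.2 and 3.4 of \cite{GO} are false under Definition 3.1 of that paper.
\end{proposition}

\noindent\textbf{Proof.\ \ }Fix $a_1,a_2,\ldots\in\Z$. If $\bu a_1\cdots a_n=\bp$, then $n$ is the first index with $a_n=1$. So for all large $n$ we have $H(\bu a_1\cdots a_n)=0$ for every $\bu$, which gives \eqref{forward}.

The system on $\Z^{\Zm}$ with state map $(\bu,b)\mapsto\bu b$ and readout $H$ is a realization. Indeed, \eqref{state} forces $x_t$ to end in $z_{t-n+1}\cdots z_t$ for every $n$, so the only solution is $x_t=\bz_{\le t}$.

Suppose that $(\X,F,h)$ is an observable realization. Let $\mathbf 1:=(\ldots,1,1)$ and $c:=H^F(\mathbf 1)$. No input of the form $\mathbf 1\ba$ equals $\bp$, so $H(\mathbf 1b\ba)=0=H(\mathbf 1\ba)$ for all $b\in\Z$ and $\ba\in\Z^*$. By \eqref{append} and observability,
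\[
F(c,b)=H^F(\mathbf 1b)=c\quad\text{for all }b\in\Z.
\]
The constant sequence $c$ is therefore a solution for every input, including $\bp$. The echo state property gives $H^F(\bp)=c$, and so $1=H(\bp)=h(c)=H(\mathbf 1)=0$, a contradiction. \quad$\blacksquare$

\medskip

The constant solution has the wrong output, so it would not help to require only that outputs be unique. Nor can it be removed by restricting the admissible state sequences, since it is the trajectory of the input $\mathbf 1$.

\begin{remark}
\normalfont
The discrepancy in \cite{GO} occurs in part (ii) of the proof of Theorem 3.2. The limit taken there is, in our notation, that of the right-hand side of \eqref{limit}. In it, the past $\bu^n$ changes with $n$ and the common block of inputs grows to the left. In \eqref{forward}, the pasts are fixed and the block grows to the right. Requiring the former limit for arbitrary pasts $\bu^n$ is exactly \eqref{ifp}.

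Forward forgetting is not necessary for a canonical realization either. For $\Z=\Y=\{0,1,2,\ldots\}$, the functional $H(\bz):=z_{-z_0}$ satisfies \eqref{ifp}, but it violates \eqref{forward} because $H(\bu\,1\,2\cdots n)=u_0$ for all $n\geq 1$.
\end{remark}

\section{Canonicalization of fading memory and linear filters}
\label{applications}

In applications, forgetting is usually derived from continuity or compactness, and both give \eqref{ifp}. Given weights $1=w_0\ge w_1\ge\cdots>0$ tending to zero, set $\|\bz\|_w:=\sup_{t\in\Zm}w_{-t}\|z_t\|$ for bounded inputs with values in a normed space. A filter has {\bfi fading memory} if its functional is continuous for such a norm \cite{BC}. The following facts are known in various forms \cite{Jaeger, OR}, and we include the proofs for completeness.

\begin{proposition}
A causal and time-invariant filter $U:\Z^{\Zm}\to\Y^{\Zm}$ is input forgetting, and hence has a canonical realization, in each of these cases:
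\begin{description}
\item[(i)] $\Z$ is a bounded subset of a normed space and $U$ has fading memory.
\item[(ii)] $U$ has a realization $(\X,F,h)$ in which $\X$ is compact Hausdorff and the maps $h$ and $F(\cdot,b)$, $b\in\Z$, are continuous.
\end{description}
\end{proposition}

\noindent\textbf{Proof.\ \ (i)} If $\bu\equiv_n\bz$, then $\|\bu-\bz\|_w\le w_n\operatorname{diam}\Z$, which tends to zero.

\smallskip

\noindent\textbf{(ii)} Fix $\bz$ and $\varepsilon>0$. Let $K_n$ be the set of all $\bx\in\X^{\Zm}$ that satisfy $d(h(x_0),H(\bz))\ge\varepsilon$ and $x_t=F(x_{t-1},z_t)$ for $-n<t\le0$. These are nested closed subsets of a compact space. A common point would be a solution for $\bz$ with the wrong output, so some $K_n$ is empty. If $\bu\equiv_n\bz$, the solution for $\bu$ satisfies those $n$ equations, and hence $d(H(\bu),H(\bz))<\varepsilon$. \quad$\blacksquare$

\paragraph{Linear filters.}
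The main application in \cite{GO} concerns linear filters on the space $\ell^\infty_-$ of all bounded real inputs. Here, as in \cite[Proposition 4.2]{GO}, the echo state property must refer to bounded solutions: even $x_t=x_{t-1}/2+z_t$ has the unbounded solution $x_t=2^{-t}$ for the zero input. With this convention, the proof of Theorem \ref{main} gives the existence and uniqueness statements of \cite[Theorem 4.5]{GO}.

\begin{theorem}[Linear realization]
Consider systems on normed spaces and admit only bounded solutions. Every linear, causal, time-invariant filter $U:\ell^\infty_-\to\ell^\infty_-$ with fading memory has a canonical realization with $F$ and $h$ linear. Any two such realizations are related by a linear bijective morphism.
\end{theorem}

\noindent\textbf{Proof.\ \ }Linearity and fading memory give $|H(\bz)|\le C\|\bz\|_w\le C\|\bz\|_\infty$ for some $C$. Form the residual system over $\ell^\infty_-$. For a word $\ba$ of length $k$ we have $H(\bz\ba)=H(\bz0^k)+H(\mathbf 0\ba)$, where $0^k$ is the word of $k$ zeros and $\mathbf 0$ is the zero input. We may thus identify $R(\bz)$ with the sequence $(H(\bz0^k))_{k\ge0}$. Then $R$ is linear, $\X$ is a vector space, and
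\[
F(x,b)(k)=x(k+1)+b\,H(\mathbf 0\,1\,0^k),\qquad h(x)=x(0)
\]
are linear. The seminorm $\|x\|:=\inf\{\|\bu\|_\infty\mid R(\bu)=x\}$ is a norm, since $|x(k)|\le C\|x\|$ for every $k$.

The solution $(R(\bz_{\le t}))_{t\in\Zm}$ is bounded by $\|\bz\|_\infty$. For any bounded solution, the pasts in \eqref{limit} can be chosen with $\|\bu^n\|_\infty\le M$ for some $M$ independent of $n$. The right-hand side of \eqref{limit} then differs from $H(\bz_{\le t}\ba)$ by at most $C(M+\|\bz\|_\infty)w_n$, which tends to zero. This bound replaces \eqref{ifp} in part (i) of the proof of Theorem \ref{main}.

Part (ii) applies unchanged, because appending a state to a bounded solution leaves it bounded. The state functional $S$ of a linear realization is linear by superposition, so the map $f(S(\bz))=R(\bz)$ is linear. \quad$\blacksquare$

\section{Conclusions}

When residuals are used as states, reachability and observability hold by construction, and the reachable part of every realization maps onto the residual system. The only point that needs a hypothesis is the uniqueness of trajectories. Jaeger's input forgetting property supplies it through the limit in \eqref{limit}, while the forward condition printed in \cite{GO} does not.

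\end{document}
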